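# EXACT SAMPLING REGIONS FOR SIGNALS LINKED BY A SPARSE FILTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two sensors take separate linear measurements of the input and output of an unknown real circular filter of length $N$ with $K<N$ nonzero taps. Assume that at least two supports occur and that, given the support, the input and the taps have a joint density. We prove that $(M_1,M_2)$ measurements permit almost sure reconstruction if and only if $M_1,M_2\ge K+1$ and $M_1+M_2\ge N+K+1$. Every such pair is attained by explicit matrices and a decoder that runs in polynomial time in exact real arithmetic. We also find the exact region when reconstruction must succeed for every filter and almost every input. It is unchanged if the filters are invertible or if $N$ is prime. If $K$ divides $N$ and all filters are allowed, the first sensor needs $N-N/K+2$ measurements.

***Index Terms***— Distributed Sensing, Sampling Region, Annihilating Filter, Lattice Reduction, Uncertainty Principle

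## 1. INTRODUCTION

Suppose that one sensor records a signal and another records a few delayed and scaled copies of it, added together. The sensors cannot communicate, and neither knows the delays or the gains. We ask exactly how many linear measurements each must deliver for a decoder to restore both signals.

The problem was posed by Roy, Hormati, Lu and Vetterli [1]. They showed that recovering all signal pairs takes $N$ measurements per sensor. They also showed that an annihilating filter recovers almost all pairs efficiently when
$$M_1,M_2\ge\min\{2K+1,N\},\qquad M_1+M_2\ge\min\{N+2K+1,2N\}.$$
They remarked that a combinatorial search lowers $2K$ to $K$ unless $N$ is even and $K$ is odd. The journal version [2] gives sufficient conditions of this type, with $K+1$ in place of $2K+1$ for even $K$, and $K+2$ for odd $K$. We know of no earlier matching converse, and of no earlier efficient distributed scheme at these rates.

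Our first contribution is the exact almost sure region, for all $K<N$ and under the distributional assumption stated above. Our second is the exact region under a stronger requirement: one pair of matrices must work for every filter, and only the input is random. Our third is a polynomial-time decoder for the whole almost sure region.

Several lines of work are related. For a single encoder, one generic measurement more than the dimension of an algebraic model identifies almost every point [3, 4]. The converses in [3, 5] exclude fewer measurements than the dimension but leave equality open. Dimension counts have also been applied to blind deconvolution [6]. We settle the case of equality for the present model through the classical fact that a real system of odd degree has a real solution, which was used for matrix recovery in [7].

Lattice methods have been used to recover discrete-valued unknowns [8, 9]. Here the unknowns are continuous, and the discrete object is the annihilating filter. We find it with the Frank–Tardos decomposition [10]. The principle that independent amplitudes can halve the number of checks needed is familiar from the decoder of Metzner and Kapturowski [11].

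Section 2 fixes the model. Section 3 proves the lower bounds, and Section 4 matches them. Section 5 presents the efficient scheme and shows that, for bounded signals with bounded density, it tolerates exponentially small noise. Section 6 concludes.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

### 2.1. Correlation Model

Throughout, $1\le K<N$ and indices lie in $\mathbb Z_N$. Capital letters denote DFTs, so that $X[l]=\sum_n x[n]\omega^{nl}$ with $\omega=e^{-2\pi i/N}$. A vector is *invertible* if its DFT has no zero.

**Definition 1 (Correlation Model [1])** *Let $\mathcal H=\{h\in\mathbb R^N:\|h\|_0=K\}$. The signal pairs are the elements $(x_1,x_2)$ of*
$$\mathcal X=\{(x,h\circledast x):x\in\mathbb R^N,\ h\in\mathcal H\},$$
*where $\circledast$ is circular convolution.*

We write $S$ for the support of $h$ and $c\in\mathbb R^S$ for its taps. All probabilistic statements use the following assumption.

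**(D)** *At least two supports have positive probability. Given $S$, the vector $(x,c)$ has a density on $\mathbb R^{N+K}$.*

Call a frequency set $Z$ *symmetric* if $Z=-Z$. The real vectors with spectrum in $Z$ then form a space $V_Z$ of dimension $|Z|$, with orthogonal projector $\Pi_Z$. For $|S|=K$, let
$$F(S,Z)=\{h\in\mathbb R^N:\ \operatorname{supp}h\subseteq S,\ H[l]=0\text{ for }l\in Z\}.$$
Call $(S,Z)$ *admissible* if $F(S,Z)$ meets $\mathcal H$, and define
$$\mu(N,K)=\max_{(S,Z)\text{ admissible}}\big(|Z|+\dim F(S,Z)\big).\tag{1}$$
The choice $Z=\emptyset$ gives $\mu\ge K$. An admissible $F(S,Z)$ is not shift-invariant, because $S+1\neq S$. It is therefore a proper subspace of $V_{Z^c}$, and $\mu\le N-1$.

### 2.2. Distributed Sensing and Problem Statement

Sensor $i$ transmits $A_ix_i$, where $A_i\in\mathbb R^{M_i\times N}$ is fixed. Put $A=\operatorname{diag}(A_1,A_2)$. A centralized encoder may instead use any matrix $A$ with $2N$ columns. A pair $z\in\mathcal X$ is *ambiguous* if $Az=Az'$ for some $z'\in\mathcal X$ other than $z$.

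**Definition 2 (Almost Sure Achievability [1])** *A pair $(M_1,M_2)$ is almost surely achievable if, for some $A_1,A_2$, the ambiguous pairs have probability zero.*

**Definition 3 (Filter-Uniform Achievability)** *A pair $(M_1,M_2)$ is achievable uniformly over $\mathcal G\subseteq\mathcal H$ if some $A_1,A_2$ have the following property: for every $h\in\mathcal G$, the inputs $x$ for which $(x,h\circledast x)$ is ambiguous form a Lebesgue null set.*

In both definitions the competitor $z'$ ranges over all of $\mathcal X$. Almost every filter on a given support is invertible. By Fubini's theorem, uniform achievability over the invertible filters thus implies almost sure achievability.

We use standard facts on semialgebraic sets [12]. They are closed under projection, semialgebraic maps do not increase their dimension, and those of positive measure have nonempty interior. In particular, the ambiguous parameters $(x,h)$ form a semialgebraic set.

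## 3. LOWER BOUNDS

The model has $N+K$ real parameters. One might hope that $N+K$ measurements suffice, with different supports sent to disjoint parts of the measurement space. The next lemma rules this out: a support that can be decoded at all fills almost the whole space.

**Lemma 1** *Let $\Phi:\mathbb R^d\to\mathbb R^d$ be polynomial, and let $\Omega$ be the complement of a proper algebraic subset. Let $I\subseteq\Omega$ be semialgebraic and of positive measure. Suppose that each $\theta\in I$ is the only preimage of $\Phi(\theta)$ in $\Omega$. Then $\Phi(I)$ has positive measure and $\Phi(\Omega)$ has full measure.*

*Proof:* The Jacobian has its maximal rank on a dense open set, which meets the interior of $I$. If this rank were below $d$, the constant rank theorem would give infinite fibers inside $I$. Hence the rank is $d$, and $\Phi(I)$ has nonempty interior.

The extension $\Phi:\mathbb C^d\to\mathbb C^d$ is therefore dominant. There are then an integer $e\ge1$ and a nonzero polynomial $f$ such that every $y$ with $f(y)\ne0$ has exactly $e$ complex preimages [13, Prop. 7.16]. For real $y$, the nonreal preimages come in conjugate pairs.

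The set $E=\{y\in\mathbb R^d:f(y)=0\}\cup\Phi(\mathbb R^d\setminus\Omega)$ is null. A point of $\Phi(I)\setminus E$ has exactly one real preimage, so $e$ is odd. Every real $y\notin E$ then has a real preimage, which must lie in $\Omega$. ∎

**Lemma 2** *Let $(S,Z)$ and $(S',Z)$ be admissible with $S\ne S'$, and suppose that $F=F(S,Z)$ and $F'=F(S',Z)$ both have dimension $k$. Let $A$ be any matrix with $2N$ columns. Suppose that the vectors $A(x,h\circledast x)$, for $x\in\mathbb R^N$ and $h\in F\cup F'$, lie in a space of dimension at most $N+k$. Then almost every $(x,h)$ is ambiguous in at least one of $\mathbb R^N\times F$ and $\mathbb R^N\times F'$.*

*Proof:* Embed the measurement space in $\mathbb R^{N+k}$. The measurements define polynomial maps $\Phi$ on $\mathbb R^N\times F$ and $\Phi'$ on $\mathbb R^N\times F'$. Let $\Omega,\Omega'$ be the subsets where $x$ is invertible and $h\in\mathcal H$. There the pair $(x,h\circledast x)$ determines $h$.

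Suppose that the unambiguous subsets $I\subseteq\Omega$ and $I'\subseteq\Omega'$ both have positive measure. Lemma 1 applies to both maps, so $\Phi(I)$ meets $\Phi'(\Omega')$. An unambiguous pair with support $S$ then has the same measurements as a pair with support $S'$. These two pairs are distinct, since each determines its filter. This is a contradiction. ∎

**Proposition 1** *Under (D), a centralized encoder needs at least $N+K+1$ measurements for almost sure reconstruction, and every almost surely achievable pair satisfies*
$$M_1\ge K+1,\qquad M_2\ge K+1,\qquad M_1+M_2\ge N+K+1.\tag{2}$$
*A pair achievable uniformly over $\mathcal H$ also satisfies $M_1\ge\mu(N,K)+1$.*

*Proof:* Apply Lemma 2 with $Z=\emptyset$ to two supports of positive probability. If $A$ has at most $N+K$ rows, ambiguity has conditional probability one on one of them. This proves the centralized bound and the sum bound.

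Replacing $A_2$ by the identity creates no ambiguity. Hence $M_1+N\ge N+K+1$, and the same argument applies to $M_2$.

For the last claim, let $(S,Z)$ attain (1) and put $S'=S+1$. Then $F(S',Z)$ is a shift of $F(S,Z)$, so it is admissible and has the same dimension $k$. Take $A_2$ to be the identity. The measurements lie in $\mathbb R^{M_1}\times V_{Z^c}$, which has dimension $M_1+N-|Z|$. If $M_1\le\mu=|Z|+k$, this dimension is at most $N+k$. Lemma 2 and Fubini's theorem then give a filter in $\mathcal H$ for which almost every input is ambiguous. ∎

## 4. FILTER-UNIFORM RECOVERY

A direct dimension count shows only that ambiguity is confined to a null set of parameters $(x,h)$. Such a set may still contain all inputs for some filters. To exclude this, we classify competing filters by the frequencies at which they agree with the true one.

**Proposition 2** *Every pair satisfying (2) is achievable uniformly over the invertible filters in $\mathcal H$. If also $M_1\ge\mu+1$, it is achievable uniformly over $\mathcal H$.*

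*Proof:* Put $n_i=\max\{N-M_i,0\}$. By (2), $n_1+n_2\le N-K-1$. Under the additional hypothesis, $n_1\le N-\mu-1$. We choose $P_i\in\mathbb R^{N\times n_i}$ of full column rank and take $A_i$ with $\ker A_i=\operatorname{range}P_i$.

*Choice of the kernels.* For almost every $P_2$ and every symmetric $Z$, the space $B_Z=\ker(\Pi_ZP_2)$ has dimension $\max\{n_2-|Z|,0\}$. Fix a support $S$ and disjoint symmetric sets $Z,U$, and put
$$s=n_1+\dim B_Z,\qquad \rho=\dim\Pi_UF(S,Z).$$
For each $g\in\Pi_UF(S,Z)$ whose DFT has no zero in $U$, define
$$T_g:\mathbb R^{n_1}\times B_Z\to V_U,\qquad T_g(\alpha,\beta)=\Pi_UP_2\beta-g\circledast P_1\alpha .$$
We claim that for almost every $(P_1,P_2)$, simultaneously for all such $g$,
$$(|U|-\operatorname{rank}T_g)(s-\operatorname{rank}T_g)\le\rho.\tag{3}$$

Fix $\Pi_ZP_2$, and hence $B_Z$. The blocks $\Pi_UP_1$ and $\Pi_UP_2$ remain free. For fixed $g$, the linear map from these blocks to $T_g$ is onto the space of all linear maps $\mathbb R^{n_1}\times B_Z\to V_U$, because convolution by $g$ is invertible on $V_U$. The blocks giving rank $r$ thus have codimension $(|U|-r)(s-r)$.

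As $g$ varies in dimension at most $\rho$, the union of these sets of blocks has codimension at least $(|U|-r)(s-r)-\rho$. It is null whenever $r$ violates (3). Fubini's theorem proves the claim. We choose $P_1,P_2$ so that (3) holds for all of the finitely many triples $(S,Z,U)$.

*Ambiguous inputs.* Now fix any $h\in\mathcal H$. Suppose that $(x,h\circledast x)$ has a competitor $(x',h'\circledast x')$, and let $S$ be the support of $h'$. There is $(\alpha,\beta)\ne0$ with $x'=x+P_1\alpha$ and $h'\circledast x'=h\circledast x+P_2\beta$. Therefore
$$(h'-h)\circledast x=P_2\beta-h'\circledast P_1\alpha.\tag{4}$$
Set
$$Z=\{l:H'[l]=H[l]=0\},\qquad U=\{l:H'[l]=H[l]\ne0\}.$$
Then $h'\in F(S,Z)$, so $(S,Z)$ is admissible. Put $g=\Pi_Uh=\Pi_Uh'$. Projecting (4) on $V_Z$ gives $\beta\in B_Z$, and projecting it on $V_U$ gives $T_g(\alpha,\beta)=0$. Thus $r=\operatorname{rank}T_g<s$, and (3) yields $|U|-r\le\rho$.

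We count the inputs that arise from one triple $(S,Z,U)$. Since $h$ is fixed, so is $g$. The remaining parameters are:

- the filter $h'$, in an affine space of dimension $\dim F(S,Z)-\rho$;
- the vector $(\alpha,\beta)\in\ker T_g$, in a space of dimension $s-r$;
- the component $\Pi_{Z\cup U}x$, in a space of dimension $|Z|+|U|$.

Outside $Z\cup U$, equation (4) expresses $X[l]$ as a rational function of these parameters. The inputs in question thus lie in a semialgebraic set of dimension at most
$$\dim F(S,Z)-\rho+s-r+|Z|+|U|\ \le\ \dim F(S,Z)+|Z|+s.$$

If $|Z|\le n_2$, the right side is at most $K+n_1+n_2\le N-1$. This covers every invertible $h$, for which $Z=\emptyset$. If $|Z|>n_2$, then $s=n_1$ and the right side is at most $\mu+n_1$. Under the additional hypothesis this is again at most $N-1$. A finite union of such sets is null. ∎

Propositions 1 and 2, together with the implication noted after Definition 3, determine three regions.

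**Theorem 1 (Exact Sampling Regions)** *Let $1\le K<N$.*

*(a) Under (D), a pair is almost surely achievable if and only if it satisfies (2). A centralized encoder cannot use fewer measurements in total.*

*(b) A pair is achievable uniformly over the invertible filters in $\mathcal H$ if and only if it satisfies (2).*

*(c) A pair is achievable uniformly over all of $\mathcal H$ if and only if*
$$M_1\ge\mu(N,K)+1,\qquad M_2\ge K+1,\qquad M_1+M_2\ge N+K+1.$$

Parts (a) and (b) also hold for filters with $K$ nonzero coefficients in another real basis, provided that no $K$ basis vectors share a spectral zero. Their proofs use only $Z=\emptyset$, and apply unchanged when $F(S,\emptyset)$ is the span of the basis vectors indexed by $S$.

The threshold in (c) depends on the arithmetic of $N$.

**Proposition 3** *Let $p$ be the smallest prime factor of $N$. Then*
$$\mu(N,K)=\begin{cases}N-N/K+1&\text{if }K\text{ divides }N,\\ (K-1)N/p+1&\text{if }K\le p.\end{cases}$$
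*In particular, the three regions of Theorem 1 coincide when $N$ is prime.*

*Proof:* Let $(S,Z)$ attain (1), with $k=\dim F(S,Z)$. In the complexification of $F(S,Z)$, impose $k-1$ further spectral zeros. This leaves a nonzero complex vector with at most $K$ taps and at least $\mu-1$ spectral zeros.

A nonzero vector with $j$ taps has at least $N/j$ nonzero DFT coefficients [14]. If $j\le p$, it has at least $(N/p)(p+1-j)$, by Meshulam's inequality [15] for the consecutive divisors $1$ and $p$. These two facts give the upper bounds on $\mu$.

If $K$ divides $N$, a comb of $K$ equal, equally spaced taps has $N-N/K$ spectral zeros, so the first bound is attained.

If $K\le p$, choose a symmetric subset of $\mathbb Z_p$ of size $K-1$. Some nonzero real vector on $\mathbb Z_p$ with at most $K$ taps has a DFT vanishing there. Place its entries on the multiples of $N/p$. The resulting filter has at least $(K-1)N/p$ spectral zeros, and Meshulam's inequality forces it to have exactly $K$ taps. The second bound is thus attained. ∎

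For example, to handle every two-tap filter, the first sensor needs $3$ measurements when $N=127$ and $66$ when $N=128$.

## 5. ALMOST SURE RECOVERY IN POLYNOMIAL TIME

The matrices of Section 4 come with no efficient decoder. We now give a different construction for the region (2). Real additions, subtractions, multiplications, divisions and comparisons have unit cost, and the constant $\kappa=e^{i\pi/(2N)}$ is available. There is no unit-cost rounding, and integer computations are charged by their bit cost.

### 5.1. Distributed Sensing Algorithm

If $K=N-1$, then (2) lets both sensors send everything. Assume $K\le N-2$ and put $m=\lceil K/2\rceil$, so that $0<2m<N$. Every pair in (2) dominates one with
$$M_1+M_2=N+K+1,\qquad K+1\le M_1\le N,$$
so it suffices to treat these.

*Measurements.* Both sensors send $X_i[0],\dots,X_i[m-1]$, which takes $2m-1$ real numbers each. At frequency $m$ there are three cases.

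| Case | Condition | Sensor 1 | Sensor 2 | Real numbers so far |
|---|---|---|---|---|
| A | $K$ even | $X_1[m]$ | $X_2[m]$ | $(K+1,K+1)$ |
| B | $K$ odd, $M_1>K+1$ | $X_1[m]$ | $\operatorname{Re}X_2[m]$ | $(K+2,K+1)$ |
| C | $K$ odd, $M_1=K+1$ | $\operatorname{Re}X_1[m]$ | $X_2[m]$ | $(K+1,K+2)$ |

Give two slots to each frequency $m<l<N/2$, and one to $l=N/2$ if $N$ is even. Divide these $N-2m-1$ slots between the sensors so that the totals are $(M_1,M_2)$. A sensor holding all slots of $l$ sends $X_i[l]$. If $l$ is shared, sensor 1 sends $\operatorname{Re}X_1[l]$ and sensor 2 sends
$$\operatorname{Re}(\kappa X_2[l])=\operatorname{Re}(\kappa H[l])\operatorname{Re}X_1[l]-\operatorname{Im}(\kappa H[l])\operatorname{Im}X_1[l].\tag{5}$$

We have $|\operatorname{Im}(\kappa\omega^j)|\ge\sin(\pi/(2N))\ge1/N$ for all $j$. Hence, almost surely,
$$X_1[l]\ne0,\quad H[l]\ne0,\quad\operatorname{Im}(\kappa H[l])\ne0\qquad\text{for all }l.\tag{6}$$
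Under (6), the measurements and $h$ determine both signals through $X_2[l]=H[l]X_1[l]$ and (5). It remains to find $h$.

*One annihilation equation.* By division and conjugate symmetry, the decoder knows
$$u_j=H[m-K+j],\qquad 0\le j<K.$$
Given $S$, the map $c\mapsto u$ is an invertible Vandermonde system. Write the annihilating filter as
$$a(z)=\prod_{n\in S}(z-\omega^n)=\sum_{j=0}^Ka_jz^j.$$
Since $\sum_ja_jH[l+j]=0$ for all $l$,
$$H[m]=P_+(u):=-\sum_{j<K}a_ju_j.\tag{7}$$
For odd $K$ we also have
$$H[-m]=P_-(u):=-a_0^{-1}\sum_{j<K}a_{j+1}u_j.$$
Here $a_0$ is a power of $\omega$ up to sign. Each of the nonzero forms $P_\pm$ is therefore a sum of at most $2^K$ terms $\pm\omega^nu_j$. The form $P_+$ determines $a$, and hence $S$.

**Lemma 3** *With these measurements, ambiguity has probability zero.*

*Proof:* Assume (6) and put $\xi=X_1[m]$. A competing filter $h'$ has the same vector $u$. If its support is $S$, then $h'=h$ and the two signal pairs coincide.

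Fix another support $S'$, with associated form $P'_+$. Then $H'[m]=P'_+(u)$. The difference $\Delta=P'_+(u)-P_+(u)$ is a nonzero linear form in $c$, so it is almost surely nonzero.

In case A, equal measurements require $\Delta=0$. In case B they require $\operatorname{Re}(\xi\Delta)=0$. In case C, we have $H'[m]\ne0$ because $X_2[m]\ne0$, and equal measurements require $\operatorname{Re}(\xi\Delta/P'_+(u))=0$. Given $c$, each of the last two conditions confines $\xi$ to a real line. Since $x\mapsto\xi$ maps onto $\mathbb C$, these events are null. There are finitely many $S'$. ∎

*Relations among the data.* The method of [1] uses $K$ equations to solve for the $K$ coefficients of $a$. We have at most one, but we know that the coefficients lie in $\mathbb Z[\omega]$. To exploit this, the decoder forms a list $w$ of numbers it can compute.

- Case A: the list consists of $H[m]$ and all $u_j$.
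- Case B: with $t=2\operatorname{Re}X_2[m]$, it consists of $t$, all $\xi u_j$ and all $\bar\xi u_j$.
- Case C: with $t=2\operatorname{Re}X_1[m]$ and $\zeta=X_2[m]$, it consists of all $tu_ju_k$ with $j\le k$, all $\zeta u_j$ and all $\bar\zeta u_j$.

For fixed $S$, every entry $w_j$ is a polynomial in $(x,c)$ over $\mathbb Z[\omega]$. An *identity* is a nonzero vector $\gamma$ over $\mathbb Q(\omega)$ for which $\sum_j\gamma_jw_j$ is the zero polynomial. Grouping terms, we write such a combination as follows.

| Case | Combination | Degrees of the forms in $u$ |
|---|---|---|
| A | $L\,H[m]+Q(u)$ | $L$ constant, $Q$ linear |
| B | $Lt+\xi Q(u)+\bar\xi Q'(u)$ | $L$ constant, $Q,Q'$ linear |
| C | $tQ(u)+\zeta L(u)+\bar\zeta L'(u)$ | $L,L'$ linear, $Q$ quadratic |

**Lemma 4** *Every identity has $L\ne0$ and $P_+=-Q/L$. Moreover, some identity has the form $\gamma_j=\sum_{n=0}^{N-1}b_{jn}\omega^n$ with integers satisfying $\sum_{j,n}|b_{jn}|\le4^{K+1}$.*

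*Proof:* The $u_j$ are linearly independent forms in $c$. The forms $\xi,\bar\xi$ in $x$ are also linearly independent, since $m\not\equiv-m\pmod N$. We may therefore treat all of them as independent indeterminates.

In case B, substitute $t=\xi P_++\bar\xi P_-$. In case C, substitute $t=\xi+\bar\xi$, $\zeta=\xi P_+$ and $\bar\zeta=\bar\xi P_-$. The combination vanishes identically exactly when
$$\text{A: } Q=-LP_+;\qquad \text{B: } Q=-LP_+,\ Q'=-LP_-;\qquad \text{C: } Q=-LP_+=-L'P_-.$$
In each case $L=0$ forces $\gamma=0$, which proves the first claim.

For the second, take $L=1$ in cases A and B, and $(L,L')=(P_-,P_+)$ in case C. Expanding gives at most $4^K+2^{K+1}$ signed powers of $\omega$. ∎

*Finding a relation.* Integer relations can be found efficiently when rounding has unit cost [16]. The next lemma avoids that assumption. It is the decomposition of Frank and Tardos [10], with a stopping threshold added to handle noise.

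**Lemma 5** *Given $\hat v\in\mathbb C^D$, an integer $R\ge1$ and a tolerance $\eta\ge0$, one can compute in time polynomial in $D$ and $\log R$ a list of vectors $b_i\in\mathbb Z^D$ with $\|b_i\|_1\le G$. Here $G$ depends only on $D$ and $R$, and $\log G$ is polynomially bounded in $D$ and $\log R$. For every $v$ with $\|v-\hat v\|_\infty\le\eta$:*

*(i) $|b_i\cdot v|\le G\eta$ for all $i$;*

*(ii) every $b\in\mathbb Z^D$ with $b\cdot v=0$ and $\|b\|_1\le R$ is a rational combination of the $b_i$.*

*Proof:* We use [17, Prop. 1.39]. Given $\alpha\in\mathbb Q^D$ and rational $0<\varepsilon<1$, it finds in polynomial time $q\in\mathbb Z$ and $f\in\mathbb Z^D$ with
$$\|q\alpha-f\|_\infty\le\varepsilon,\qquad1\le q\le2^{D(D+1)/4}\varepsilon^{-D}.$$
Put $\varepsilon=1/(4R)$ and $J=2^{D^2}(4R)^D$.

Start with $y=\operatorname{Re}\hat v$, and repeat the following while $\sigma=\|y\|_\infty>2JR\eta$. By bisection, find a dyadic vector $\alpha$ within $\varepsilon/J$ of $y/\sigma$ in each coordinate. The cited algorithm gives $q\le J$ and $f$ with
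$$\|qy/\sigma-f\|_\infty\le1/(2R).$$
Record $f$, which satisfies $\|f\|_\infty\le J$, and replace $y$ by $y-\sigma f/q$.

If $y_j/\sigma\in\{0,\pm1\}$, integrality forces $f_j=qy_j/\sigma$. Zero coordinates thus stay zero and a largest coordinate becomes zero, so there are at most $D$ rounds. Repeat the procedure for $\operatorname{Im}\hat v$.

Output integer vectors forming a basis of the orthogonal complement of all recorded vectors. Cramer's rule gives such a basis with $\|b_i\|_1\le G_0=D\cdot D!\,J^D$. Both final remainders have maximum norm at most $2JR\eta$. Hence (i) holds with $G=G_0(4JR+1)$.

For (ii), we show by induction that $b$ is orthogonal to each recorded vector. If this holds for the earlier rounds, then $|b\cdot y|\le R\eta$, and
$$|b\cdot f|\le qR\eta/\sigma+\tfrac12<1.$$
Since $b\cdot f$ is an integer, it is zero. ∎

**Algorithm 1**

1. Compute $u$, the list $w$, and the vector $v=(\omega^nw_j)_{j,n}$ of length $D=O(K^2N)$.
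2. Apply Lemma 5 to $v$ with $R=4^{K+1}$ and tolerance $0$. Select an output $b$ for which the vector with entries $\gamma_j=\sum_nb_{jn}\omega^n$ is nonzero.
3. Read $Q$ and $L$ from $\gamma$, and compute $P_+=-Q/L$. Obtain $a$ from (7), and set $S=\{n:a(\omega^n)=0\}$.
4. Solve the Vandermonde system for $c$. Recover both signals from $X_2[l]=H[l]X_1[l]$ and (5).

If a step is undefined, the algorithm stops and reports failure.

**Theorem 2 (Efficient Achievability)** *Assume (D). For every pair satisfying (2), there are explicit matrices that achieve almost sure reconstruction, and a deterministic decoder that returns $(x_1,x_2)$ with probability one. Neither depends on the distribution. In the model above, the worst-case running time is bounded by a polynomial in $N$ that is independent of $K$.*

*Proof:* Lemma 3 gives achievability. There are countably many nonzero polynomials over $\mathbb Q(\omega)$, so almost surely $(x,c)$ is a zero of none of them. Assume this and (6).

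By Lemmas 4 and 5(ii), some output in step 2 has $\gamma\neq0$. By Lemma 5(i), any such output satisfies $\sum_j\gamma_jw_j=0$ at the true $(x,c)$, so it is an identity. Lemma 4 shows that step 3 returns $S$, and step 4 then returns the signals.

Step 2 takes polynomial time by Lemma 5. The zero tests and step 3 are exact computations modulo the $N$th cyclotomic polynomial. They amount to rational linear algebra of polynomial dimension and bit length. Steps 1 and 4 use polynomially many arithmetic operations. ∎

### 5.2. Robustness to Measurement Noise

For bounded signals with bounded density, polynomially many digits of each measurement suffice with high probability.

**Proposition 4** *There is an absolute constant $C$ with the following property. Let $K\le N-2$. Suppose that, given $S$, the vector $(x,c)$ has density at most $\Gamma$ relative to the uniform law on $[-1,1]^{N+K}$. Let $0<\delta<1/2$, $\Lambda=2^{N^C}(\Gamma/\delta)^C$ and $0<\eta\le1/\Lambda$. Run Algorithm 1 with a suitable tolerance depending on $N,\Gamma,\delta,\eta$.*

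*Outside an event of probability at most $\delta$, and for every perturbation of at most $\eta$ per measurement, the algorithm finds $S$ exactly and recovers every signal entry within $\Lambda\eta$.*

*Proof:* Fix $S$, and let $G$ be as in Lemma 5. Consider the polynomials in (6), together with all nonzero polynomials $b\cdot v$ for integer $b$ with $\|b\|_1\le G$. There are $2^{\operatorname{poly}(N)}$ of them, and each is homogeneous of degree at most three in $(x,c)$.

Every coefficient of $b\cdot v$ lies in $\mathbb Z[\omega]$, and all its Galois conjugates have modulus at most $4G$. A nonzero coefficient has a nonzero integer norm, so its modulus is at least $(4G)^{-N}$. Each polynomial in our family thus has a real or imaginary part $f$ with a coefficient of modulus at least $2^{-\operatorname{poly}(N)}$.

The product of Legendre polynomials with the corresponding multidegree is orthogonal to all other monomials of $f$. Hence $\|f\|_2\ge2^{-\operatorname{poly}(N)}$ under the uniform law. For that law and degree at most three, the Carbery–Wright inequality [18] gives
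$$\Pr(|f|\le\tau)\le C_0(\tau/\|f\|_2)^{1/3}$$
with $C_0$ absolute. By a union bound, there is $\tau=2^{-\operatorname{poly}(N)}(\delta/\Gamma)^3$ such that all our polynomials exceed $\tau$ in modulus with probability at least $1-\delta$. We work on this event.

All true DFT coefficients have modulus at most $N^2$, and step 1 divides only by numbers whose true modulus exceeds $\tau$. It therefore computes $v$ within $\eta'=\operatorname{poly}(N)\,\eta/\tau$. Use $\eta'$ as the tolerance in step 2. For large enough $C$, we have $G\eta'\le\tau$.

By Lemma 5(i), every output satisfies $|b\cdot v|\le\tau$, so $b\cdot v$ is the zero polynomial. By Lemmas 4 and 5(ii), some output has $\gamma\ne0$. Step 3 thus finds $S$ exactly.

The Vandermonde nodes are at least $1/N$ apart. By Lagrange interpolation, the inverse matrix has norm at most $2^{\operatorname{poly}(N)}$. The error in each $H[l]$ is therefore at most $2^{\operatorname{poly}(N)}\eta/\tau$, which is at most $\tau/2$ for large enough $C$. The remaining divisions are by $H[l]$ or $\operatorname{Im}(\kappa H[l])$. They leave an error of at most $2^{\operatorname{poly}(N)}\eta/\tau^2\le\Lambda\eta$. ∎

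## 6. CONCLUSIONS

Under (D), almost sure reconstruction takes $K+1$ measurements per sensor and $N+K+1$ in total. These counts are necessary and sufficient, the total cannot be lowered by joint encoding, and they allow polynomial-time decoding in exact arithmetic. Requiring success for every filter changes only the bound on the first sensor, which becomes $\mu(N,K)+1$.

Two limitations remain. The filter-uniform matrices come with no efficient decoder, and the noise tolerance proved for Algorithm 1 is exponentially small in a power of $N$. We have run no simulations and claim no advantage over the scheme of [1] at practical noise levels.
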